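\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\biboptions{sort&compress}
\makeatletter
\def\ps@pprintTitle{\let\@oddhead\@empty\let\@evenhead\@empty
\def\@oddfoot{}\let\@evenfoot\@oddfoot}
\makeatother

\newcommand{\mfT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LH}{\mathcal{L}(H)}
\newcommand{\HS}{\mathcal{L}_2^0}
\newcommand{\MM}{\mathcal{M}^2}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{A\!\!}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{Infinite-Dimensional LQ Mean Field Games with Additive Common Noise:\\
A Short Proof of Well-Posedness over Arbitrary Finite Time Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

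\begin{abstract}
We give a short proof of the theorem of Liu and Firoozi on linear-quadratic (LQ) mean field games (MFGs) in Hilbert spaces with additive common noise over an arbitrary finite time horizon. The mean field of such a game solves a coupled system of forward-backward stochastic evolution equations (FBSEEs). Their theorem gives a mild solution when the solutions of a family of approximating Riccati equations are uniformly bounded and converge strongly, and it gives uniqueness under a further monotonicity condition. We derive both assertions from a product rule for mild solutions, proved by one exchange of the order of integration. No stochastic process is approximated, and neither It\^o's formula nor the existence theory of backward stochastic equations is used. The argument shows that uniqueness holds under the Riccati hypotheses without monotonicity. We also show that the convergence hypothesis follows from the boundedness hypothesis.
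\end{abstract}
\end{frontmatter}

\section{Introduction}

Mean field games (MFGs) describe the equilibria of large populations in which each agent reacts to an aggregate that it is too small to influence (see, e.g., \cite{HMC,LL,CD}). In the linear-quadratic (LQ) case, the aggregate is the mean state. It is determined by a forward equation coupled to a backward equation for the offset in the optimal feedback. When the agents share a common noise, both equations are stochastic.

Models with delay or spatial structure lead to states in a Hilbert space, with dynamics driven by an unbounded operator $A$. LQ MFGs of this kind are studied without common noise in \cite{FGG,LF1}, with time-inconsistent costs in \cite{Qian}, and together with their master equations in \cite{GR}. Liu and Firoozi \cite{LF} consider an infinite-dimensional common noise, for which the consistency condition is a system of forward-backward stochastic evolution equations (FBSEEs). Their main result, and the subject of this paper, is the well-posedness of this system over an arbitrary finite time horizon when the common noise is additive.\footnote{We follow the version of \cite{LF} in which this result occupies Section~5; it is in Section~4 of a later revision. We do not revisit the explicit contraction condition for small horizons or the $\epsilon$-Nash property established there.} For existence, they assume that the Riccati equations associated with the Yosida approximations $A_n$ of $A$ have uniformly bounded and strongly convergent solutions. For uniqueness, they add a monotonicity condition.

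In finite dimensions, a linear forward-backward system is decoupled by applying It\^o's formula to the product of a Riccati solution and the state \cite{MPY,Yong99}. In a Hilbert space, both factors are only mild solutions, and the usual remedy is to replace $A$ by $A_n$. The existence proof in \cite{LF} solves an approximating FBSEE for each $n$. It then passes to the limit in the decoupled backward equations, through an auxiliary sequence and the theory of \cite{HP,GT}, next in the states, and finally in the original backward equation. The uniqueness proof requires another approximation. For deterministic systems, \cite{FGG,Qian} combine Yosida approximation with weak compactness, and prove uniqueness on long horizons separately under sign conditions. The statement closest to ours is Yong's \cite[Prop.~3.3]{Yong16}, which asserts that a deterministic linear system is uniquely solvable if its Riccati equation has a unique mild solution. There too, the solution is constructed as a limit of Yosida approximations.

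We carry out the decoupling directly on the integral equations. The contributions of the paper are as follows.
\begin{itemize}
\item[(i)] We prove the existence and uniqueness theorems of \cite{LF} for arbitrary horizons by a single argument (Theorem~\ref{thm:main}). A product rule (Lemma~\ref{lem:product}) turns the backward equation into an \emph{equivalent} equation with deterministic data, from which the state is absent. The stochastic tools needed are the It\^o isometry and the stochastic Fubini theorem. The operators $A_n$ appear only because the hypotheses are phrased in terms of them.
\item[(ii)] We weaken the hypotheses. The proof does not use monotonicity, and we show separately that the convergence hypothesis is redundant. Thus, for additive common noise, the existence of uniformly bounded solutions to the approximating Riccati equations already implies existence and uniqueness (Corollary~\ref{cor:main}).
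\end{itemize}
The change of variables is the one used in \cite{Yong99,Yong16,LF}, and obtaining uniqueness from a decoupling field goes back to \cite{MPY}. Combining the semigroup law with Fubini's theorem is a classical technique for Riccati integral equations \cite{CP,Gibson}, and related It\^o-type formulas for integral equations appear in \cite{DJR,HLT}. What we add is the observation that this technique replaces all the approximation arguments for the FBSEEs.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:product} proves the product rule, and Section~\ref{sec:model} recalls the game and its consistency equations. Section~\ref{sec:main} proves the main theorem and then examines its assumptions. Section~\ref{sec:conclusion} concludes.

\section{List of Notations}\label{sec:notation}
\begin{itemize}
\item $\mfT=[0,T]$, with $T>0$ arbitrary; $H,U,V$: Real separable Hilbert spaces; $C$: A finite constant that may change from line to line.
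\item $\LH$, $\Sigma(H)$, $\Sigma^+(H)$: Bounded operators on $H$, the self-adjoint ones, and the nonnegative self-adjoint ones.
\item $C_s(\mfT;\LH)$: Strongly continuous, hence bounded, maps $\mfT\to\LH$. Integrals of operators are taken after application to a vector.
\item $S(t)$: A $C_0$-semigroup on $H$ with generator $A$; $S^*(t)$: Its adjoint, also a $C_0$-semigroup.
\item $W,W_0$: Independent $V$-valued Wiener processes with trace class covariances $Q,Q_0$; $\mathcal F^0$: The augmented filtration of $W_0$.
\item $\mathcal L_2$, $\HS$: Hilbert--Schmidt operators into $H$ from $Q^{1/2}V$ and $Q_0^{1/2}V$, respectively. Elements of $\LH$ act on these spaces by composition.
\item $\MM(\mathcal X)$: $\mathcal F^0$-progressively measurable processes $y$ with values in a Hilbert space $\mathcal X$ such that $\E\int_0^T|y(t)|_{\mathcal X}^2dt<\infty$.
\end{itemize}

\section{A Product Rule for Mild Solutions in Hilbert Space}\label{sec:product}

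For $f\in\MM(H)$ and $g\in\MM(\HS)$, we abbreviate $dZ(s)=f(s)\,ds+g(s)\,dW_0(s)$. If $k(r,s)\in\LH$ is deterministic, bounded and strongly continuous on $t\le s\le r\le T$, then
\begin{equation}\label{fubini}
\int_t^T\!\Big(\int_t^r k(r,s)\,dZ(s)\Big)dr=\int_t^T\!\Big(\int_s^T k(r,s)\,dr\Big)dZ(s)\qquad\text{a.s.}
\end{equation}
This is Fubini's theorem for the $ds$ part, and a special case of the stochastic Fubini theorem \cite[Thm.~4.33]{DZ} for the $dW_0$ part.

\begin{lemma}[Product Rule]\label{lem:product}
Let $\Gamma\in\LH$, $N\in C_s(\mfT;\LH)$ and $\xi\in H$, and set
\begin{align}
\eta(t)&=S^*(T-t)\Gamma S(T-t)+\int_t^TS^*(r-t)N(r)S(r-t)\,dr,\label{lyap}\\
x(t)&=S(t)\xi+\int_0^tS(t-s)\,dZ(s).\notag
\end{align}
Then, for every $t\in\mfT$, almost surely,
\begin{equation}\label{product}
\eta(t)x(t)=S^*(T-t)\Gamma x(T)+\int_t^TS^*(r-t)N(r)x(r)\,dr-\int_t^TS^*(s-t)\eta(s)\,dZ(s).
\end{equation}
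\end{lemma}

\begin{proof}
By the semigroup law,
\[
S(r-t)x(t)=x(r)-\int_t^rS(r-s)\,dZ(s),\qquad t\le r\le T.
\]
Apply \eqref{lyap} to $x(t)$ and insert this identity. The result is the sum of the first two terms on the right of \eqref{product}, minus
\[
\int_t^TS^*(T-t)\Gamma S(T-s)\,dZ(s)+\int_t^T\!\Big(\int_t^rS^*(r-t)N(r)S(r-s)\,dZ(s)\Big)dr.
\]
By \eqref{fubini} and $S^*(r-t)=S^*(s-t)S^*(r-s)$, this expression equals
\[
\int_t^TS^*(s-t)\Big[S^*(T-s)\Gamma S(T-s)+\int_s^TS^*(r-s)N(r)S(r-s)\,dr\Big]dZ(s),
\]
and the bracket is $\eta(s)$.
\end{proof}

\section{LQ Mean Field Games in Hilbert Spaces with Additive Common Noise}\label{sec:model}

\subsection{Limiting Game}
In the model of \cite{LF}, a representative agent facing the mean field $\bar x$ controls
\[
dx=(Ax+Bu+F_1\bar x)\,dt+(Dx+F_2\bar x+\sigma)\,dW+(D_0x+F_0\bar x+\sigma_0)\,dW_0,
\]
from an initial state with mean $\bar\xi\in H$, so as to minimize
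\[
\E\int_0^T\Big(\big|M^{\frac12}(x(t)-\widehat F_1\bar x(t))\big|^2+|u(t)|^2\Big)dt
+\E\big|G^{\frac12}(x(T)-\widehat F_2\bar x(T))\big|^2.
\]
Here $B\in\mathcal L(U;H)$, $F_1,\widehat F_1,\widehat F_2\in\LH$ and $M,G\in\Sigma^+(H)$. The diffusion coefficients are $D,F_2\in\mathcal L(H;\mathcal L_2)$, $D_0,F_0\in\mathcal L(H;\HS)$, $\sigma\in\mathcal L_2$ and $\sigma_0\in\HS$. As in \cite{LF}, arbitrary horizons are treated under the following assumption.

\begin{assumption}[Additive Common Noise]\label{as:add}
$D_0=F_0=0$.
\end{assumption}

\subsection{Mean-Field Consistency Equations}
Write $R=BB^*$. The optimal feedback has the form $u=-B^*(\Pi x-q)$. Under A\ref{as:add}, the operator $\Pi$ satisfies $\Pi(T)=G$ and, for $x\in\mathcal D(A)$,
\begin{equation}\label{Pi}
\frac{d}{dt}\langle\Pi(t)x,x\rangle=-2\langle\Pi(t)x,Ax\rangle-\big\langle\big(M+D^*\Pi(t)D-\Pi(t)R\Pi(t)\big)x,x\big\rangle.
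\end{equation}
This is the Riccati equation of a single-agent control problem and does not involve the mean field. For every $T$, it has a unique solution $\Pi\in C_s(\mfT;\Sigma^+(H))$ (see \cite{Ichikawa} and \cite[Thm.~4.3 and Sec.~5.2]{LF1}). Like \cite{LF}, we take this solution as given. Set
\[
\Gamma=-G\widehat F_2,\qquad \Lambda=D^*\Pi F_2+\Pi F_1-M\widehat F_1\in C_s(\mfT;\LH).
\]
The remaining consistency equations are the coupled FBSEEs
\begin{align}
\bar x(t)&=S(t)\bar\xi+\int_0^tS(t-r)\big[(F_1-R\Pi)\bar x+Rq\big](r)\,dr+\int_0^tS(t-r)\sigma_0\,dW_0(r),\label{fwd}\\
q(t)&=-S^*(T-t)\Gamma\bar x(T)-\int_t^TS^*(r-t)\big[\Pi Rq+\Lambda\bar x+h\big](r)\,dr\notag\\
&\hspace{6cm}-\int_t^TS^*(r-t)\widetilde q(r)\,dW_0(r).\label{bwd}
\end{align}
We allow any $h\in C(\mfT;H)$. This covers both $h=D^*\sigma$, as printed in \cite[Sec.~5]{LF}, and $h=D^*\Pi\sigma$, which results from the general consistency equations of that paper.

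A \emph{mild solution} is a triple $(\bar x,q,\widetilde q)\in\MM(H)\times\MM(H)\times\MM(\HS)$ for which \eqref{fwd}--\eqref{bwd} hold almost surely for each $t\in\mfT$. Uniqueness is meant up to modification for $\bar x$ and $q$, and $dt\otimes\mathbb P$-a.e.\ for $\widetilde q$.

\section{Fixed-Point Problem: Well-Posedness over an Arbitrary Finite Time Horizon}\label{sec:main}

Let $A_n=nA(nI-A)^{-1}$ and $S_n(t)=e^{tA_n}$, where $n$ always ranges over the sufficiently large integers. The operators $S_n(t)$ are bounded uniformly in $n$ and $t\in\mfT$, and $S_n(t)\to S(t)$ and $S_n^*(t)\to S^*(t)$ strongly (see \cite[Ch.~1]{Pazy}, applied to $A$ and to $A^*$). For $P\in\LH$, put
\[
\Psi(t,P)=P\big(F_1-R\Pi(t)\big)-\big(\Pi(t)+P\big)RP+\Lambda(t).
\]
The hypotheses of \cite{LF} are the following.

\begin{assumption}[Boundedness]\label{as:bdd}
The Riccati equations
\begin{equation}\label{ricn}
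\dot\eta_n(t)+A_n^*\eta_n(t)+\eta_n(t)A_n+\Psi(t,\eta_n(t))=0,\qquad\eta_n(T)=\Gamma,
\end{equation}
have strict (that is, strongly $C^1$) solutions on $\mfT$, and $\sup_{n}\sup_{t\in\mfT}\|\eta_n(t)\|<\infty$.
\end{assumption}

\begin{assumption}[Convergence]\label{as:conv}
For some $\eta\in C_s(\mfT;\LH)$, we have $\eta_n(t)x\to\eta(t)x$ for all $t\in\mfT$ and $x\in H$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mon}
$F_1=0$, $\Gamma\in\Sigma^+(H)$, and $\Lambda(t)\in\Sigma^+(H)$ for a.e.\ $t\in\mfT$.
\end{assumption}

Liu and Firoozi prove existence under A\ref{as:add}, A\ref{as:bdd} and A\ref{as:conv}, and uniqueness when A\ref{as:mon} also holds.

\subsection{Existence and Uniqueness Results}

\begin{lemma}[Mild Riccati Equation]\label{lem:ric}
Suppose that A\ref{as:bdd} and A\ref{as:conv} hold. Then
\begin{equation}\label{ric}
\eta(t)=S^*(T-t)\Gamma S(T-t)+\int_t^TS^*(r-t)\Psi(r,\eta(r))S(r-t)\,dr,\qquad t\in\mfT.
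\end{equation}
\end{lemma}

\begin{proof}
Integrating the derivative of $r\mapsto S_n^*(r-t)\eta_n(r)S_n(r-t)x$ over $[t,T]$ gives
\begin{equation}\label{ricnmild}
\eta_n(t)=S_n^*(T-t)\Gamma S_n(T-t)+\int_t^TS_n^*(r-t)\Psi(r,\eta_n(r))S_n(r-t)\,dr.
\end{equation}
Products of bounded, strongly convergent sequences of operators converge strongly, so \eqref{ric} follows by dominated convergence.
\end{proof}

\begin{theorem}[Existence and Uniqueness]\label{thm:main}
Let $T>0$ and let A\ref{as:add} hold. Suppose that A\ref{as:bdd} and A\ref{as:conv} hold or, more generally, that \eqref{ric} has a solution $\eta\in C_s(\mfT;\LH)$. Then the FBSEEs \eqref{fwd}--\eqref{bwd} have exactly one mild solution. It is given by
\begin{equation}\label{formula}
q=\varsigma-\eta\bar x,\qquad\widetilde q=-\eta\sigma_0,
\end{equation}
where the deterministic function $\varsigma\in C(\mfT;H)$ and the process $\bar x$ are the unique solutions of
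\begin{align}
\varsigma(t)&=-\int_t^TS^*(r-t)\big[(\Pi+\eta)R\varsigma+h\big](r)\,dr,\label{offset}\\
\bar x(t)&=S(t)\bar\xi+\int_0^tS(t-r)\big[(F_1-R\Pi-R\eta)\bar x+R\varsigma\big](r)\,dr+\int_0^tS(t-r)\sigma_0\,dW_0(r).\label{closed}
\end{align}
\end{theorem}

\begin{proof}
Equations \eqref{offset} and \eqref{closed}, taken in this order, are linear Volterra equations with bounded kernels. Picard iteration solves them, in $C(\mfT;H)$ and in the space of adapted mean-square continuous processes respectively, and Gr\"onwall's inequality gives uniqueness.

\emph{Step 1: Change of variables.} Let $(\bar x,q,\widetilde q)\in\MM(H)\times\MM(H)\times\MM(\HS)$ be any triple satisfying the forward equation \eqref{fwd}, and put
\[
p=q+\eta\bar x,\qquad\widetilde p=\widetilde q+\eta\sigma_0.
\]
Apply Lemma~\ref{lem:product} with $N(r)=\Psi(r,\eta(r))$, $f=(F_1-R\Pi)\bar x+Rq$ and $g=\sigma_0$. Since $N\bar x-\eta f=\Lambda\bar x-\Pi R\eta\bar x-\eta Rp$, we obtain
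\begin{align*}
\eta(t)\bar x(t)&=S^*(T-t)\Gamma\bar x(T)+\int_t^TS^*(r-t)\big[\Lambda\bar x-\Pi R\eta\bar x-\eta Rp\big](r)\,dr\\
&\hspace{6cm}-\int_t^TS^*(r-t)\eta(r)\sigma_0\,dW_0(r).
\end{align*}
When this identity is added to \eqref{bwd}, the terms in $\Gamma$ and $\Lambda$ cancel. Hence the triple satisfies \eqref{bwd} \emph{if and only if}
\begin{equation}\label{decoupled}
p(t)=-\int_t^TS^*(r-t)\big[(\Pi+\eta)Rp+h\big](r)\,dr-\int_t^TS^*(r-t)\widetilde p(r)\,dW_0(r),\qquad t\in\mfT.
\end{equation}

\emph{Step 2: The only solution of \eqref{decoupled} is $(\varsigma,0)$.} This pair is a solution by \eqref{offset}. If $(p,\widetilde p)\in\MM(H)\times\MM(\HS)$ is any solution, then $\delta=p-\varsigma$ satisfies
\[
\delta(t)+\int_t^TS^*(r-t)\widetilde p(r)\,dW_0(r)=-\int_t^TS^*(r-t)\big[(\Pi+\eta)R\delta\big](r)\,dr.
\]
The two terms on the left are orthogonal in $L^2(\Omega;H)$, because $\delta(t)$ is $\mathcal F^0_t$-measurable. By the It\^o isometry,
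\[
\E|\delta(t)|^2+\E\int_t^T\|S^*(r-t)\widetilde p(r)\|_{\HS}^2\,dr\le C\int_t^T\E|\delta(r)|^2dr,\qquad t\in\mfT.
\]
Gr\"onwall's inequality gives $\delta=0$, so the second term also vanishes for every $t$. Therefore, for almost every $(r,\omega)$, we have $S^*(r-t)\widetilde p(r,\omega)=0$ for all rational $t\in[0,r)$. Letting $t\uparrow r$ yields $\widetilde p(r,\omega)=0$.

By the two steps, a triple is a mild solution if and only if it satisfies \eqref{fwd} and \eqref{formula}. Under \eqref{formula}, equation \eqref{fwd} is \eqref{closed}, which has exactly one solution.
\end{proof}

\subsection{Discussion of Assumptions}
Theorem~\ref{thm:main} contains both the existence theorem and the uniqueness theorem of \cite{LF}, and its proof uses nothing from this subsection. We now show that A\ref{as:mon} implies A\ref{as:bdd}, which in turn implies A\ref{as:conv}. The first implication is noted in \cite{LF}. We include the classical LQ argument for completeness (cf.\ \cite[Prop.~A.4]{FGG}).

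\begin{proposition}[Monotonicity Implies Boundedness]\label{prop:mon}
Suppose that A\ref{as:mon} holds. Then A\ref{as:bdd} holds.
\end{proposition}

\begin{proof}
By strong continuity, $\Lambda(t)\in\Sigma^+(H)$ for every $t$. Since $A_n$ is bounded and $F_1=0$, Picard iteration among strongly continuous $\Sigma(H)$-valued functions gives a self-adjoint strict solution $\eta_n$ of \eqref{ricn} near $T$. It extends to the left as long as its norm stays bounded. Fix $t$ in its interval of existence, $x\in H$ and $\theta\in\{0,\frac12\}$, and let $y$ solve $\dot y=(A_n-R\Pi-\theta R\eta_n)y$ on $[t,T]$ with $y(t)=x$. Integrating the derivative of $\langle\eta_ny,y\rangle$ gives
\[
\langle\eta_n(t)x,x\rangle=\langle\Gamma y(T),y(T)\rangle+\int_t^T\big[\langle\Lambda y,y\rangle-(1-2\theta)|B^*\eta_ny|^2\big](r)\,dr.
\]
The choice $\theta=\frac12$ shows that $\eta_n(t)\ge0$. For $\theta=0$, the uniform bound on $S_n$ and Gr\"onwall's inequality give $|y(r)|\le C|x|$, and hence $\langle\eta_n(t)x,x\rangle\le C|x|^2$, with $C$ independent of $n$ and $t$. Thus $\|\eta_n(t)\|\le C$, and $\eta_n$ exists on all of $\mfT$.
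\end{proof}

Strong convergence of Riccati approximations is well known for nonnegative self-adjoint data \cite{Gibson}. The next argument needs neither symmetry nor a sign.

\begin{proposition}[Boundedness Implies Convergence]\label{prop:conv}
Suppose that A\ref{as:bdd} holds. Then A\ref{as:conv} holds.
\end{proposition}

\begin{proof}
For a bounded sequence $K=(K_n)$ in $\LH$, put
\[
\|K\|=\sup_n\|K_n\|,\qquad\rho(K)=\sup_{|x|\le1}\,\limsup_{n,m\to\infty}|K_nx-K_mx|.
\]
The seminorm $\rho$ vanishes exactly on the strongly convergent sequences. It satisfies
\begin{equation}\label{leibniz}
\rho(KL)\le\rho(K)\|L\|+2\|K\|\rho(L).
\end{equation}
To see this, apply the identity
\[
K_nL_n-K_mL_m=(K_n-K_m)L_j+K_n(L_n-L_j)+K_m(L_j-L_m)
\]
to $x$, let $n,m\to\infty$, and then let $j\to\infty$.

Set $\varphi(t)=\rho\big((\eta_n(t))_n\big)$. This function is bounded by A\ref{as:bdd}. It is measurable because the supremum over $x$ can be restricted to a countable dense subset of the unit ball. Now $\rho$ vanishes on $(S_n(t))_n$, on $(S_n^*(t))_n$ and on constant sequences. By \eqref{leibniz}, it therefore vanishes on the first term on the right of \eqref{ricnmild}, and it is at most $C\varphi(r)$ on the integrand. The integrands are uniformly bounded, so the reverse Fatou lemma gives $\varphi(t)\le C\int_t^T\varphi(r)\,dr$. Hence $\varphi=0$, and $\eta_n(t)$ has a strong limit $\eta(t)$ for every $t$.

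This limit is bounded and strongly measurable. It satisfies \eqref{ric} by dominated convergence in \eqref{ricnmild}. The right-hand side of \eqref{ric} is strongly continuous in $t$, again by dominated convergence, so $\eta\in C_s(\mfT;\LH)$.
\end{proof}

Combining the two propositions with Theorem~\ref{thm:main} gives the following result.

\begin{corollary}\label{cor:main}
Let $T>0$ and let A\ref{as:add} hold. If either A\ref{as:bdd} or A\ref{as:mon} holds, then the FBSEEs \eqref{fwd}--\eqref{bwd} have exactly one mild solution.
\end{corollary}

\begin{remark}[A Non-Monotone Case]
Suppose that A\ref{as:add} holds, that $F_1=0$, and that $G+\Gamma$ and $\Lambda_1(t):=\Lambda(t)+D^*\Pi(t)D+M$ belong to $\Sigma^+(H)$ for all $t$. We use the decomposition $\eta=P-\Pi$ from \cite{LF}. The proofs of Propositions~\ref{prop:mon} and~\ref{prop:conv} apply with $(0,\Lambda_1,G+\Gamma)$ in place of $(\Pi,\Lambda,\Gamma)$. They produce $P\in C_s(\mfT;\LH)$ of the form \eqref{lyap}, with terminal value $G+\Gamma$ and $N=\Lambda_1-PRP$. Differentiating $r\mapsto\langle\Pi(r)S(r-t)x,S(r-t)x\rangle$ for $x\in\mathcal D(A)$ and using \eqref{Pi} shows that $\Pi$ has the same form, with terminal value $G$ and $N=M+D^*\Pi D-\Pi R\Pi$. By subtraction, $\eta=P-\Pi$ solves \eqref{ric}, and Theorem~\ref{thm:main} applies.

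In particular, the FBSEEs are uniquely solvable for every $T$ when $F_1=0$, $F_2=0$ and $\widehat F_1=\widehat F_2=aI$ with $0<a\le1$. Here the agents are attracted to the mean, and A\ref{as:mon} fails unless $M=G=0$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
A mild solution of a Riccati equation and a mild solution of a stochastic evolution equation obey a product rule in integral form. This rule makes the finite-dimensional decoupling argument valid for any generator of a $C_0$-semigroup. Because the decoupling is an equivalence, it gives existence and uniqueness together. For LQ MFGs with additive common noise, the consistency equations are therefore uniquely solvable on every finite horizon on which the deterministic equation \eqref{ric} has a strongly continuous solution.

\end{document}
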